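\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vt}{\vartheta}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ct}{\mathbf{ct}}
\newcommand{\fr}{\mathbf{fr}}
\newcommand{\afr}{\overline{\mathbf{fr}}}

\begin{document}

\title{A Short Proof of Elishco's Limit Theorem for $k$-tuple Frequencies in Mutation Systems}
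\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutation systems model data stored in the DNA of a living organism: at each step, a uniformly chosen symbol of a word is replaced by a random non-empty word of bounded length. Suppose that the replacement has the same expected length $\tau>1$ for every symbol, and that the spectral radius of the $k$-substitution matrix is a simple eigenvalue. Elishco proved that the frequencies of $k$-tuples then converge in probability to the associated eigenvector, provided that the Jordan blocks of the matrix satisfy a further condition.

We give a short, self-contained proof, which yields almost sure convergence and does not need the further condition. It compares the frequency vector with its own time average, and then removes the factors of the characteristic polynomial one at a time. The same argument applies to growing systems with unequal expected lengths, when the $k$-substitution matrix is irreducible.
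\end{abstract}

\section{Introduction}

Data written into the DNA of a living organism is copied along with the organism, and it mutates along with it. Substitutions change symbols and duplications add new ones, so that after many generations the stored word may look very different from the original. The frequencies of its subwords of length $k$, called $k$-tuples, are a natural record of this change. They also lead to bounds on the entropy of the process \cite{Lou}.

Lou, Schwartz, Bruck and Farnoud \cite{Lou} proved that these frequencies converge almost surely in certain duplication and substitution systems. Elishco \cite{Eli} studied systems in which a symbol is replaced by a random word of expected length $\tau$, and described one mutation step by a non-negative matrix $\bM$. His limit theorem \cite[Th.~IV.11]{Eli} states that the frequency vector converges in probability to the leading eigenvector of $\bM$ under two assumptions. The first is that the leading eigenvalue is simple. The second is that $\Re(\lambda)<k$ for each eigenvalue $\lambda$ with a non-trivial Jordan block. The condition $\tau>1$ is implicit there (see Remark~\ref{rem:tau1}). Elishco expected the second assumption to be unnecessary. The theorem is quoted with both assumptions by Koram and Elishco \cite{KE}, who build a central limit theorem on it.

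The proof in \cite{Eli} follows Smythe's treatment of urns \cite{Smythe}. It projects the count vector on eigenvectors and generalized eigenvectors, writes each projection as a weighted sum, and estimates the weights with the Gamma function. It then bounds separately the variance of the sum and the error caused by the random length of the word. Desmarais \cite{Des} uses a decomposition of the same kind for urns that are balanced in expectation. Two other methods are available for such problems, and both can give almost sure convergence. One combines the differential equation method of stochastic approximation with an analysis of the limiting equation \cite{Lou,LP}. The other requires a quadratic form adapted to the matrix, from which it builds a supermartingale \cite{Duflo,NP}.

Our purpose is to show that none of this machinery is needed. The law of large numbers, applied once to an unweighted martingale with bounded increments, gives
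\[\fr_n=\bB\,\afr_n+o(1),\]
where $\fr_n$ is the frequency vector after $n$ steps, $\afr_n$ is its time average, and $\bB$ is a shifted and rescaled copy of $\bM$. The random length does not appear in this relation, and the rest of the argument is deterministic. The characteristic polynomial of $\bB$, evaluated at $\bB$, annihilates $\afr_n$. A short lemma on averages lets us discard its linear factors one by one, until only $(\bB-\bI)\afr_n\to0$ remains. Real, complex and repeated roots are all treated alike, so the assumption on Jordan blocks never arises. Apart from basic analysis and probability, the only result used without proof in this argument is the Cayley--Hamilton theorem. In particular, we reprove the one-step identity for $\bM$, replacing the computation in the appendix of \cite{Eli} by a brief counting argument.

The ingredients have classical sources. Using a martingale to tie the composition of a process to its time average is a device from urn theory; see in particular Gouet \cite{Gouet}. The lemma on averages is a case of Mercer's limit theorem \cite{Mercer}, in Hardy's complex form \cite{Hardy}. Avoiding the Jordan form by going through the factors of the characteristic polynomial is the idea of Putzer's method for linear differential equations \cite{Putzer}. Our contribution is the proof obtained by combining them.

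Section~\ref{sec:pre} defines the model and proves two classical lemmas. Section~\ref{sec:mat} treats a single mutation step, and Section~\ref{sec:as} completes the proof of the limit theorem. The remaining parts are by-products. Section~\ref{sec:exp} recovers the formula of \cite{Eli} for the limiting expected frequency when $\tau>1$ and either the leading eigenvalue is simple or the mutation length is fixed, and shows that the formula can fail otherwise. Section~\ref{sec:gen} allows unequal expected lengths, for growing systems with irreducible $\bM$. We conclude in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

Let $\cA$ be a finite alphabet, fix $k\geq1$, and write $[n]=\{0,\dots,n-1\}$. For a word $x=x_0\dots x_{|x|-1}$ of length $|x|\geq k$ and for $i\in[|x|]$, the \textbf{window} at $i$ is $x_{i+[k]}=x_i\dots x_{i+k-1}$, with indices read modulo $|x|$. The count vector $\ct_x$ is the column vector indexed by $\cA^k$ whose $u$-th entry is the number of windows of $x$ equal to $u$. The frequency vector is the probability vector $\fr_x=\ct_x/|x|$. We write $\one$ for the all-ones row vector, $\be_v$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. An eigenvalue is \textbf{simple} if its algebraic multiplicity is one.

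The model is that of \cite{Eli}.

\begin{definition}
A \textbf{mutation law} assigns to each $a\in\cA$ a random non-empty word $\vt(a)$ with finitely many possible values. A \textbf{mutation step} on a word $x$ picks $i\in[|x|]$ uniformly and replaces $x_i$ by a fresh sample of $\vt(x_i)$. The result is denoted $\vt(x)$. A \textbf{mutation system} $S$ consists of a starting word $S(0)=w$ and the words $S(n+1)=\vt(S(n))$. It is an \textbf{average $\tau$-mutation system} if $\E|\vt(a)|=\tau$ for all $a\in\cA$.
\end{definition}

We abbreviate $\ct_n=\ct_{S(n)}$, $\fr_n=\fr_{S(n)}$ and $Y_n=|S(n)|$. For any sequence $(\bx_n)_{n\geq0}$, a bar denotes the time average
\[\overline{\bx}_n=\frac1n\sum_{j=0}^{n-1}\bx_j .\]

We need two classical facts, and we include their proofs. The first is a law of large numbers.

\begin{lemma}\label{lem:lln}
If $(Z_n)$ is a real martingale with $Z_0=0$ and $|Z_{n+1}-Z_n|\leq C$ for a constant $C$, then $Z_n/n\to0$ almost surely.
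\end{lemma}

\begin{IEEEproof}
The increments are orthogonal, so $\E Z_n^2\leq C^2n$. Hence $\sum_j (Z_{j^2}/j^2)^2$ has finite expectation, and $Z_{j^2}/j^2\to0$ almost surely. For $j^2\leq n<(j+1)^2$ we have $|Z_n-Z_{j^2}|\leq 2Cj=o(n)$.
\end{IEEEproof}

The second is Mercer's theorem \cite{Mercer,Hardy} for bounded sequences.

\begin{lemma}\label{lem:mercer}
Let $(\bx_n)$ be a bounded sequence in $\C^D$. If $\bx_n=\mu\overline{\bx}_n+o(1)$ for some $\mu\in\C$ with $\Re(\mu)<1$, then $\overline{\bx}_n\to0$.
\end{lemma}

\begin{IEEEproof}
Taking squared norms in $(n+1)\overline{\bx}_{n+1}=n\overline{\bx}_n+\bx_n$ gives
\begin{equation}\label{eq:square}
(n+1)^2\|\overline{\bx}_{n+1}\|^2-n^2\|\overline{\bx}_n\|^2
=2n\,\Re\langle \bx_n,\overline{\bx}_n\rangle+\|\bx_n\|^2
=2n\left(\Re(\mu)\|\overline{\bx}_n\|^2+o(1)\right).
\end{equation}
Let $L=\limsup\|\overline{\bx}_n\|^2<\infty$ and $\alpha=\max\{\Re(\mu),0\}<1$. The right-hand side is at most $2n(\alpha L+o(1))$. Summing over $1\leq n<N$, dividing by $N^2$ and letting $N\to\infty$, we get $L\leq\alpha L$. Hence $L=0$.
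\end{IEEEproof}

\section{The $k$-substitution matrix}\label{sec:mat}

For $v\in\cA^k$ and $j\in[k]$, let $v^{(j)}=v_0\dots v_{j-1}\vt(v_j)v_{j+1}\dots v_{k-1}$. The \textbf{children} of $v$ in $v^{(j)}$ are the windows of $v^{(j)}$ whose first symbol comes from $v_0$. For $j\geq1$ there is one child, the window at $0$. For $j=0$ there are $|\vt(v_0)|$ children, one at each position of $\vt(v_0)$. No child wraps around the end of $v^{(j)}$.

\begin{definition}
The \textbf{$k$-substitution matrix} $\bM$ has rows and columns indexed by $\cA^k$, and
\[\bM_{u,v}=\sum_{j\in[k]}\E\left[\text{number of children of $v$ in $v^{(j)}$ that equal $u$}\right].\]
\end{definition}

This is the matrix $\bM^{(k)}$ of \cite[Def.~IV.2]{Eli} (see also \cite[Def.~II.4]{KE}). The two inner sums in that definition are our terms $j\geq1$ and $j=0$. Counting all the children, we see that
\begin{equation}\label{eq:col}
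\sum_{u\in\cA^k}\bM_{u,v}=k-1+\E|\vt(v_0)| .
\end{equation}

The next lemma describes one mutation step. The identity in it is \cite[Lem.~III.9]{Eli}.

\begin{lemma}\label{lem:step}
For every mutation law and every word $x$ with $|x|\geq k$,
\[\E\left[\ct_{\vt(x)}\right]-\ct_x=(\bM-k\bI)\,\fr_x .\]
Moreover, $\|\ct_{\vt(x)}-\ct_x\|$ is bounded by a constant that does not depend on $x$.
\end{lemma}

\begin{IEEEproof}
Each position of $\vt(x)$ comes from exactly one position of $x$. Assign the window at the former position to the window at the latter. Now fix a window of $x$, equal to $v$, say. With probability $1-k/|x|$ the mutation misses it, and it is assigned a single copy of $v$. For each $j\in[k]$, with probability $1/|x|$ the mutation hits its symbol $v_j$, and it is assigned the children of $v$ in $v^{(j)}$. Its expected contribution to $\ct_{\vt(x)}$ is therefore $\be_v+(\bM-k\bI)\be_v/|x|$. Summing over the windows of $x$ proves the identity. The bound holds because only $k$ windows are hit, and each has boundedly many children.
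\end{IEEEproof}

\section{Average $\tau$-mutation systems}

In an average $\tau$-mutation system, \eqref{eq:col} shows that every column of $\bM$ sums to
\[\rho=\tau+k-1 .\]
Since $\bM$ is non-negative, $\|\bM\bx\|_1\leq\rho\|\bx\|_1$ for all complex vectors $\bx$. Thus $\rho$ is an eigenvalue, with left eigenvector $\one$, and every eigenvalue $\lambda$ has $|\lambda|\leq\rho$. In particular, $\Re(\lambda)<\rho$ unless $\lambda=\rho$.

\subsection{Almost sure convergence}\label{sec:as}

The following theorem gives \cite[Th.~IV.11]{Eli} with a stronger mode of convergence and without the assumption on Jordan blocks.

\begin{theorem}\label{th:main}
Let $S$ be an average $\tau$-mutation system with $\tau>1$ and with a starting word of length at least $k$. Suppose that $\rho=\tau+k-1$ is a simple eigenvalue of $\bM$, and let $\br$ be the probability vector with $\bM\br=\rho\br$. Then $\fr_n\to\br$ almost surely, and hence in probability.
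\end{theorem}

The idea is to apply Lemma~\ref{lem:mercer} once for each of the other eigenvalues. This step involves no randomness, and we state it separately.

\begin{claim}\label{cl:peel}
Let $\bB$ be a square matrix with characteristic polynomial $(z-1)^s\prod_i(z-\mu_i)$, where $\Re(\mu_i)<1$ for all $i$. If a bounded sequence satisfies $\by_n=\bB\overline{\by}_n+o(1)$, then $(\bB-\bI)^s\,\overline{\by}_n\to0$.
\end{claim}

\begin{IEEEproof}
Call a complex polynomial $p$ \emph{null} if $p(\bB)\overline{\by}_n\to0$. The characteristic polynomial is null, by the Cayley--Hamilton theorem. Suppose that $(z-\mu)p(z)$ is null and $\Re(\mu)<1$. Then the bounded sequence $\bx_n=p(\bB)\by_n$ satisfies
\[\bx_n-\mu\overline{\bx}_n=(\bB-\mu\bI)\,p(\bB)\,\overline{\by}_n+o(1)=o(1).\]
Lemma~\ref{lem:mercer} gives $\overline{\bx}_n\to0$, that is, $p$ is null. Removing the factors $z-\mu_i$ one at a time, we find that $(z-1)^s$ is null.
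\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:step}, each coordinate of $\ct_n-\ct_0-(\bM-k\bI)\sum_{j<n}\fr_j$ is a martingale with bounded increments, with respect to the history $S(0),\dots,S(n)$. By Lemma~\ref{lem:lln}, almost surely,
\begin{equation}\label{eq:lln}
\frac{\ct_n}{n}=(\bM-k\bI)\,\afr_n+o(1).
\end{equation}
Fix an outcome for which this holds. Adding up the coordinates gives $Y_n/n\to\rho-k=\tau-1>0$. Dividing \eqref{eq:lln} by $Y_n/n$, we obtain
\begin{equation}\label{eq:key}
\fr_n=\bB\,\afr_n+o(1),\qquad\text{where }\ \bB=\frac{\bM-k\bI}{\rho-k}.
\end{equation}
The eigenvalues of $\bB$ are the numbers $(\lambda-k)/(\rho-k)$, where $\lambda$ runs over the eigenvalues of $\bM$. So $1$ is a simple eigenvalue of $\bB$, and all the others have real part less than $1$. Claim~\ref{cl:peel} gives $(\bB-\bI)\afr_n\to0$. Every limit point of the bounded sequence $\afr_n$ is therefore a probability vector fixed by $\bB$, and $\br$ is the only such vector. Hence $\afr_n\to\br$, and \eqref{eq:key} gives $\fr_n\to\bB\br=\br$.
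\end{IEEEproof}

\begin{example}
Let $\cA=\{0,1,2\}$ and $k=1$. Let $\vt(0)$ be uniform on $\{00,01\}$, let $\vt(1)$ be uniform on $\{11,12\}$, and let $\vt(2)=22$. Then $\tau=2$ and
\[\bM=\begin{bmatrix}3/2&0&0\\ 1/2&3/2&0\\ 0&1/2&2\end{bmatrix}.\]
The eigenvalue $3/2>k$ has a Jordan block of size two, so \cite[Th.~IV.11]{Eli} does not apply. The matrix $\bB=\bM-\bI$ has characteristic polynomial $(z-1)(z-\frac12)^2$. Our proof removes the factor $z-\frac12$ twice, and shows that the frequency of the symbol $2$ tends to $1$ almost surely.
\end{example}

\begin{remark}\label{rem:tau1}
The condition $\tau>1$ is not written in the statement of \cite[Th.~IV.11]{Eli}, but the proof there divides by $\tau-1$, and it is a standing assumption in \cite{KE}. For $\tau=1$ the conclusion is either trivial or false. Indeed, $\vt$ is then a Markov chain on $\cA$, and $S(n)$ is a Markov chain on $\cA^m$, where $m=|w|$. Each stationary distribution $\pi$ of $\vt$ gives an eigenvector $\pi^{\otimes k}$ of $\bM$ for $\rho=k$. If $\rho$ is simple, $\vt$ therefore has a single closed communicating class $K$. Almost surely $S(n)$ enters $K^m$, on which it is irreducible. If $K=\{a\}$, then eventually $S(n)=a^m$ and $\fr_n=\br$. If $|K|\geq2$, then $S(n)$ spends a positive fraction of the time at each word $a^m$ with $a\in K$, so $\fr_n$ does not converge in probability to a constant.
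\end{remark}

\subsection{Expected frequency}\label{sec:exp}

The same argument gives information when $\rho$ is not simple. First, $\rho$ has no non-trivial Jordan block. To see this, put $\bP=\bM/\rho$ and suppose that $(\bP-\bI)^2\bx=0$. Then $\bP^n\bx=\bx+n(\bP-\bI)\bx$, and $\|\bP^n\bx\|_1\leq\|\bx\|_1$ forces $(\bP-\bI)\bx=0$. We may therefore define $\Pi$ as the projection onto the kernel of $\bM-\rho\bI$ along its image. In terms of dual bases $\br_j,\bl_j$ of right and left eigenvectors for $\rho$, we have $\Pi=\sum_j\br_j\bl_j$.

\begin{corollary}\label{cor:exp}
Let $S$ be an average $\tau$-mutation system with $\tau>1$ and $|w|\geq k$. Then $\fr_n-\Pi\,\fr_n\to0$ almost surely. If in addition $\rho$ is simple, or $|\vt(a)|=\tau$ with probability one for every $a$, then $\E[\fr_n]\to\Pi\,\fr_w$.
\end{corollary}

\begin{IEEEproof}
The derivation of \eqref{eq:key} did not use simplicity. Let $s$ be the multiplicity of $\rho$. By Claim~\ref{cl:peel}, the limit points of $\afr_n$ lie in $\ker(\bB-\bI)^s=\ker(\bB-\bI)$. By \eqref{eq:key}, so do those of $\fr_n$. This proves the first assertion.

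By bounded convergence, it remains to show that $\E[\Pi\,\fr_n]$ does not depend on $n$. If $\rho$ is simple, then $\Pi=\br\one$ and $\Pi\,\fr_n=\br$. If the mutation length is fixed, then $Y_{n+1}=Y_n+\tau-1$ is deterministic, and Lemma~\ref{lem:step} gives $\E[\Pi\,\ct_{n+1}]=(Y_n+\tau-1)\,\E[\Pi\,\fr_n]$. Dividing by $Y_{n+1}$ finishes the proof.
\end{IEEEproof}

The fixed-length case is \cite[Claim~III.12]{Eli}. In \cite[Th.~IV.9]{Eli} the same formula is stated for all average $\tau$-mutation systems. The next example shows that it does not hold in that generality.

\begin{example}
Let $k=1$ and $w=01$. Let $\vt(0)=00$, and let $\vt(1)$ be uniform on $\{1,111\}$. Then $\tau=2$, $\bM=2\bI$ and $\Pi=\bI$, so the formula predicts that the frequency $p_n$ of the symbol $0$ satisfies $\E p_n\to1/2$. However,
\[\E[p_{n+1}-p_n\mid S(n)]=p_n(1-p_n)\left(\frac1{Y_n+1}-\frac1{Y_n+2}\right)\geq0 ,\]
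so $\E p_n\geq\E p_1=25/48$ for all $n\geq1$.
\end{example}

\section{General mutation systems}\label{sec:gen}

Convergence without a common expected length is left open in \cite{Eli}. When $\bM$ is irreducible, it is enough to replace our time averages by weighted ones. For $k=1$ the result below is the classical strong law for urns \cite{AK,Janson}. Normalizing by the leading left eigenvector is also familiar in that setting; see, e.g., \cite{GM}.

\begin{theorem}\label{th:gen}
Let $S$ be a mutation system with $|w|\geq k$, in which $\E|\vt(a)|>1$ for at least one $a\in\cA$. If $\bM$ is irreducible, then $\fr_n$ converges almost surely to the probability vector $\br$ that is a right eigenvector of $\bM$ for its spectral radius $\rho$.
\end{theorem}

\begin{IEEEproof}
By the Perron--Frobenius theorem \cite[Th.~8.4.4]{HJ}, the spectral radius of an irreducible non-negative matrix is a simple eigenvalue, with strictly positive left and right eigenvectors $\bl$ and $\br$. By \eqref{eq:col},
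\[\rho=\one\bM\br=k-1+\sum_{v\in\cA^k}\br(v)\,\E|\vt(v_0)|>k .\]
So $\bB=(\bM-k\bI)/(\rho-k)$ satisfies the hypothesis of Claim~\ref{cl:peel} with $s=1$.

Fix an outcome satisfying \eqref{eq:lln}, whose proof is valid for every mutation law. The weights $h_n=\bl\,\fr_n$ lie between two positive constants. Put $H_n=\sum_{j<n}h_j$, and for any sequence put $\widetilde{\bx}_n=H_n^{-1}\sum_{j<n}h_j\bx_j$. Lemma~\ref{lem:mercer} holds for these averages, because \eqref{eq:square} becomes
\[H_{n+1}^2\|\widetilde{\bx}_{n+1}\|^2-H_n^2\|\widetilde{\bx}_n\|^2=2h_nH_n\left(\Re(\mu)\|\widetilde{\bx}_n\|^2+o(1)\right),\]
and $\sum_{n<N}2h_nH_n\leq H_N^2$. Hence Claim~\ref{cl:peel} holds for them too.

Now let $\by_n=\fr_n/h_n=\ct_n/(\bl\,\ct_n)$. This sequence is bounded, and $\widetilde{\by}_n=\afr_n/(\bl\,\afr_n)$. By \eqref{eq:lln} and $\bl\bB=\bl$,
\[\by_n=\frac{\bB\,\afr_n+o(1)}{\bl\,\afr_n+o(1)}=\bB\widetilde{\by}_n+o(1).\]
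Thus $(\bB-\bI)\widetilde{\by}_n\to0$. Since $\bl\,\widetilde{\by}_n=1$, it follows that $\widetilde{\by}_n$, and with it $\by_n$, tends to $\br/(\bl\,\br)$. Finally, $\fr_n=\by_n/(\one\by_n)\to\br$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For average $\tau$-mutation systems with $\tau>1$ and a simple leading eigenvalue, the convergence of $k$-tuple frequencies follows from a count of windows, a law of large numbers, and a lemma on averages applied once per eigenvalue. The convergence is almost sure, and the condition on Jordan blocks in \cite{Eli} is not needed. With weighted averages, the proof also covers all growing systems whose $k$-substitution matrix is irreducible.

As presented, the argument gives no rate of convergence; for the fluctuations we refer to \cite{KE}. We have not treated systems that have both unequal expected lengths and a reducible matrix.

\end{document}
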